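\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Def}{\mathcal E}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\title{A constant payoff inequality for finite multiplayer stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catoni, Oliu-Barton and Ziliotto proved that, in a finite zero-sum stochastic game with a small discount rate $\la$, every pair of optimal strategies earns the value at a constant pace. We extend their theorem, in the form of an inequality, to finite games with any number of players and arbitrary payoffs in $[0,1]$. It applies to equilibria whose continuation payoffs depend only on the current state, including all stationary equilibria and all optimal pairs of zero-sum games. At every stage, the expected cumulated payoff of player $p$ differs from the proportional share of her total payoff by at most $2\Delta^p+2\kappa/\ln(1/\la)$. Here $\kappa$ is explicit, and $\Delta^p$ measures how far her payoff is from being an affine function of the payoff of each player who controls the transitions. The first term is optimal up to a universal factor, already with two players, and it vanishes in games between two opposed teams. We also show that a sequence of stationary equilibria, with vanishing discount rates and converging payoffs, has the constant payoff property if and only if its play is asymptotically that of a profile which is an approximate equilibrium, with the same payoff, for all long horizons at once.
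\end{abstract}

\section{Introduction}

In a stochastic game, several players repeatedly choose actions, which determine their stage payoffs and the law of the next state. The model is due to Shapley \cite{Sha} for two opposed players. Fink \cite{Fink} extended it to any number of players, and proved that the $\la$-discounted game has a stationary equilibrium. Throughout this paper the sets of players, states and actions are \emph{finite}, and past states and actions are observed.

In the two-player zero-sum case, the discounted value $v_\la$ converges to a limit $v^*$ as $\la$ vanishes (Bewley and Kohlberg \cite{BK}), and each player can approximately guarantee $v^*$ in all long games with a single strategy (Mertens and Neyman \cite{MN}). This agreement between the discounted and the uniform approaches breaks down for general payoffs. Sorin \cite{Sor} gave a two-player game in which the discounted equilibrium payoffs stay away from the uniform equilibrium payoffs.

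The \emph{constant payoff property} describes how the total payoff is earned: once a fraction $t$ of the game has been played, the expected cumulated payoff is close to $tv^*$. Sorin, Venel and Vigeral \cite{SVV} proved it for one decision-maker whose values converge uniformly, and conjectured it for zero-sum games. Catoni, Oliu-Barton and Ziliotto \cite{COZ} established it for every pair of optimal strategies of a finite discounted zero-sum game; this is the closest result to ours. Asymptotically optimal pairs with constant payoff were constructed by Sorin and Vigeral \cite{SV} for absorbing games with compact action sets, by Oliu-Barton \cite{OB} for absorbing games with general weights, and by Ragel and Ziliotto \cite{RZ}, in Markov strategies, for finite games with a finite horizon. All these results concern one player or two exactly opposed players.

Our main result is an inequality that holds in \emph{every} finite stochastic game and for \emph{every} discount rate. It bounds the failure of the constant payoff property for player $p$ by a sum over the states, plus an explicit remainder that vanishes with $\la$. Each state contributes twice the largest distance between the payoff of $p$ and the affine functions of the payoff of a player who controls that state. The inequality applies to equilibria whose continuation payoffs depend only on the current state. This restriction is automatic for two opposed players, so the theorem of \cite{COZ} is a special case. It cannot be dropped for three players, even when they form two opposed teams.

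Two further results complete the picture. First, the sum over the states cannot be improved: if there are $s\ge4$ states and all the distances are at most $\delta$, the worst asymptotic failure is of order $\min(1,s\delta)$, for any number $N\ge2$ of players. Second, for stationary equilibria, the constant payoff property is exactly what separates the discounted approach from the uniform one. It holds if and only if the equilibrium play can be sustained, up to a small probability, by strategies that are approximately in equilibrium, with the same payoff, for all long horizons.

We borrow three ideas from \cite{COZ}: the reduction to the near-invariance of the payoff vector under the discounted occupation matrix, the use of first-order conditions, and an auxiliary Markov decision process to pass from stationary to general strategies. The tree formulas of Freidlin and Wentzell \cite{FW} also appear in \cite{COZ}, where they give a Puiseux expansion. We use them differently. We write the quantity to be bounded as a covariance on random trees, and control it by the entropy of the tree. The proof of the inequality needs no semi-algebraic geometry.

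Section \ref{sec:model} contains the model and the statements. The inequality is proved for stationary equilibria in Section \ref{sec:weak}, and in general in Section \ref{sec:strong}. Section \ref{sec:enf} treats the link with the uniform approach. Section \ref{sec:ex} contains the lower bound, a second example and a remark.

\section{Model and main results}\label{sec:model}

\subsection{Stochastic games}

A game consists of a set of players $P=\{1,\dots,N\}$, a finite set of states $K$, finite action sets $A^p$ with product $A$, payoff functions $g^p:K\times A\to[0,1]$, and a transition function $q$ from $K\times A$ to the probabilities on $K$. We write $q_{\min}$ for the smallest positive value of $q(\ell|k,a)$. The maps $g=(g^p)_p$ and $q$ are extended multilinearly to mixed actions, and $\|\cdot\|$ is the supremum norm.

\paragraph{Strategies and payoffs.}
At stage $m$, the players know the history $h_m=(k_1,a_1,\dots,k_m)$ and choose their actions independently. They receive $g_m:=g(k_m,a_m)$, and $k_{m+1}$ is drawn from $q(\cdot|k_m,a_m)$. A strategy maps histories to mixed actions. It is \emph{stationary} if it depends only on $k_m$. An initial state $k$ and a profile $\si$ induce a probability $\PP^k_\si$ on plays, and the payoffs
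\[
\gamma_\la(k,\si):=\E^k_\si\Big[\sum_{m\ge1}\la(1-\la)^{m-1}g_m\Big],\qquad
\bar\gamma_M(k,\si):=\E^k_\si\Big[\frac1M\sum_{m=1}^M g_m\Big],
\]
for $\la\in(0,1)$ and $M\ge1$. Equilibrium and optimality refer to $\gamma_\la$ and to all initial states. A history $h_m$ is \emph{reached} by $\si$ if $\PP^{k_1}_\si(h_m)>0$.

\subsubsection{Admissible profiles}

For $v:K\to[0,1]^N$ and $k\in K$, consider the one-shot game with payoff vector
\[
a\mapsto \la g(k,a)+(1-\la)\sum\nolimits_\ell q(\ell|k,a)v(\ell).
\]
Let $X_\la(v,k)$ be the compact set of its mixed Nash equilibria whose payoff vector is $v(k)$.

\begin{definition}
A profile $\si$ is \emph{$\la$-admissible with payoff $v$} if $\si(h_m)\in X_\la(v,k_m)$ for every history $h_m$ reached by $\si$.
\end{definition}

\begin{lem}\label{lem:adm}
The following profiles are $\la$-admissible:
\begin{enumerate}
\item[$(i)$] stationary equilibria and, more generally, subgame-perfect equilibria whose continuation payoffs depend only on the current state;
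\item[$(ii)$] all pairs of optimal strategies, when $N=2$ and $g^1+g^2=1$.
\end{enumerate}
Conversely, a stationary $\la$-admissible profile is an equilibrium.
\end{lem}

\begin{proof}
Point $(i)$ and the converse are the one-deviation principle. For $(ii)$, let $v=(v_\la,1-v_\la)$ and let $h_m$ be reached by the optimal pair $\si$. No player can gain by changing her strategy from $h_m$ on. Player $p$ may switch to an optimal strategy at $h_m$, so her continuation payoff is at least $v^p(k_m)$. The two continuation payoffs add up to $1$, so equality holds. She may also play any action at $h_m$ and switch at the next stage. Hence no action gives her more than $v^p(k_m)$ against $\si^{-p}(h_m)$ in the one-shot game. This game is constant-sum, so $\si(h_m)\in X_\la(v,k_m)$.
\end{proof}

\subsubsection{Cumulated payoffs}

Let $\si$ be $\la$-admissible with payoff $v$. At every reached history, $v(k_m)=\E_\si[\la g_m+(1-\la)v(k_{m+1})\,|\,h_m]$. Iterating gives, for all $M\ge0$,
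\begin{equation}\label{eq:cum}
\E_\si\Big[\sum_{i=0}^{M-1}\la(1-\la)^{i}\big(g_{m+i}-v(k_m)\big)\,\Big|\,h_m\Big]
=(1-\la)^M\Big(v(k_m)-\E_\si[v(k_{m+M})\,|\,h_m]\Big).
\end{equation}
In particular $\gamma_\la(k,\si)=v(k)$.

\begin{definition}
The \emph{defect} $\Def^p_\la(\si)$ of player $p$ is the supremum, over reached histories $h_m$ and integers $M\ge0$, of the absolute value of the $p$-th coordinate of \eqref{eq:cum}.
\end{definition}

Thus, if the first $M$ stages have total weight $t$, the expected payoff cumulated by $p$ during these stages is within $\Def^p_\la(\si)$ of $tv^p(k_1)$. For a stationary profile, the supremum can be restricted to $m=1$.

\subsubsection{Misalignment}

For a function $\psi$ on $K\times A$, let $\osc\psi:=\max\psi-\min\psi$. Player $r$ \emph{controls} the state $\ell$ if $q(\cdot|\ell,a)$ depends on $a^r$. With the convention $\max\emptyset=0$, set
\[
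d(p,r):=\min_{c\in\R}\osc(g^p-cg^r),\qquad
\Delta^p:=\sum_{\ell\in K}\ \max_{r\text{ controls }\ell}d(p,r),\qquad
\kappa:=|K|\ln\frac{2|K||A|^2}{q_{\min}} .
\]
One has $d(p,r)\le1$, and $d(p,r)=0$ exactly when $g^p$ is an affine function of $g^r$.

\subsection{Main results}

\begin{thm}[Strong constant payoff inequality]\label{thm:main}
In every finite stochastic game with payoffs in $[0,1]$, for every $\la\in(0,1)$, every $\la$-admissible profile $\si$ and every player $p$,
\[
\Def^p_\la(\si)\le 2\Delta^p+\frac{2\kappa}{\ln(1/\la)}.
\]
\end{thm}

For $N=2$ and $g^1+g^2=1$, one has $\Delta^1=0$. By Lemma \ref{lem:adm}, under any optimal pair the expected cumulated payoff at the fraction $t$ of the game is then within $2\kappa/\ln(1/\la)+\la+\|v_\la-v^*\|$ of $tv^*(k)$. This gives the main theorem of \cite{COZ}. The following case is also immediate.

\begin{cor}
Suppose that there is a function $g^0$ such that every player who controls some state has payoff $g^0$ or $1-g^0$, the other payoffs being arbitrary. Then the defect of every player with payoff $g^0$ or $1-g^0$ tends to $0$ with $\la$, uniformly over $\la$-admissible profiles.
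\end{cor}

The next result shows that the term $2\Delta^p$ has the right order.

\begin{thm}[Lower bound]\label{thm:low}
For every $n\ge1$ and $\delta\in(0,1/n]$, there is a two-player game with $2n+2$ states, two actions per player, payoffs in $[0,1]$ and $\osc(g^1+g^2)\le\delta$, which has stationary equilibria $x_\la$ such that
\[
\liminf_{\la\to0}\Def^1_\la(x_\la)\ \ge\ \frac{n\delta}{128}\ \ge\ \frac{\Delta^1}{256}.
\]
\end{thm}

Consider the games with $N\ge2$ players, at most $s\ge4$ states, and $d(p,r)\le\delta$ for all $p,r$. The supremum of their asymptotic defects is at most $2\min(1,s\delta)$ by Theorem \ref{thm:main}, and at least $\min(1,s\delta)/640$ by Theorem \ref{thm:low}. For the latter, take $n=\lfloor s/2\rfloor-1\ge s/5$, replace $\delta$ by $\min(\delta,1/n)$, and add players with one action and payoff $g^1$. In particular, a perturbation of size $O(1/s)$ of a zero-sum game with $s$ states can destroy the constant payoff property, while a perturbation of size $o(1/s)$ cannot.

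For the last result, let $\la_j\to0$, and let $\si_j$ be $\la_j$-admissible with payoff $v_j$, where $v_j$ converges to some $w$.

\begin{definition}
The sequence $(\si_j)$ is \emph{enforceable} if, for every $\ep>0$, every large enough $j$ and every initial state $k$, there is a profile $\hat\si$ such that:
\begin{enumerate}
\item[$(a)$] the laws of the first $\lceil1/(\ep\la_j)\rceil$ stages under $\PP^k_{\si_j}$ and $\PP^k_{\hat\si}$ are within $\ep$ in total variation;
\item[$(b)$] for every $M\ge\ep/\la_j$, every player $p$ and every strategy $\pi^p$,
\[
\bar\gamma^p_M(k,\pi^p,\hat\si^{-p})-\ep\ \le\ w^p(k)\ \le\ \bar\gamma^p_M(k,\hat\si)+\ep .
\]
\end{enumerate}
\end{definition}

\begin{thm}[Enforceability]\label{thm:enf}
Let $(\si_j)$ be a sequence as above.
\begin{enumerate}
\item[$(i)$] If the $\si_j$ are stationary, then $(\si_j)$ is enforceable if and only if $\Def^p_{\la_j}(\si_j)\to0$ for all $p$.
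\item[$(ii)$] If $\Delta^p=0$ for all $p$, then $(\si_j)$ is enforceable, whether or not the $\si_j$ are stationary.
\end{enumerate}
\end{thm}

\begin{rem}
Point $(ii)$ strengthens \cite{COZ} even for two opposed players. It is shown in \cite[Section 5.2]{COZ} that one optimal strategy alone need not guarantee the value at intermediate times. By $(ii)$, any optimal pair can be modified, with almost no effect on the play, so that each strategy does so by itself, up to $\ep$.
\end{rem}

\section{Weak constant payoff inequality}\label{sec:weak}

For a stationary profile $x$, let $x(\ell,a):=\prod_r x^r(\ell,a^r)$. Let $Q$ be the transition matrix induced by $x$ on $K$, and let $\Pi:=\la(\mathrm{Id}-(1-\la)Q)^{-1}$ be the discounted occupation matrix.

\begin{thm}[Weak constant payoff inequality]\label{thm:weak}
If $x$ is stationary and $\la$-admissible with payoff $v$, then for every player $p$,
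\[
\|\Pi v^p-v^p\|\le\Delta^p+\frac{\kappa}{\ln(1/\la)}.
\]
\end{thm}

\begin{proof}
We view discounting as killing. At each stage, with probability $\la$, the play is sent to a cemetery $\dagger$ and the current payoff is paid.

\paragraph{Step 0:} \emph{Random trees.}\\
For $\ell\in K$, $a\in A$ and $z\in K\cup\{\dagger\}$, set
\[
\omega_\ell(a,z):=\begin{cases}(1-\la)\,x(\ell,a)\,q(z|\ell,a)&\text{if }z\in K,\\ \la\, x(\ell,a)&\text{if }z=\dagger.\end{cases}
\]
An \emph{arrow} from $\ell$ is a pair $(a,z)$ with $\omega_\ell(a,z)>0$. A \emph{tree} $T=(a_\ell,z_\ell)_{\ell\in K}$ is a choice of one arrow from each state such that, from any state, iterating $\ell\mapsto z_\ell$ leads to $\dagger$. Draw $T$ with probability $\mu(T)$ proportional to $\prod_\ell\omega_\ell(a_\ell,z_\ell)$. In this proof, expectations and covariances refer to $\mu$. For $\psi:K\times A\to\R$ and $k\in K$, let $Y^\psi_k(T):=\psi(\ell,a_\ell)$, where $\ell$ is the last state on the path from $k$ to $\dagger$.

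We use the following formula (\cite[Chapter 6, \S3]{FW}; see also \cite[Section 3]{Cat}). Consider a finite Markov chain that leaves a set $K$ almost surely. Consider the graphs without cycles that have exactly one arrow from each point of $K$ and no other arrow, and weigh each by the product of its transition probabilities. Then the probability of leaving $K$ at a given point, starting from $k$, is the proportion of the total weight carried by the graphs in which $k$ leads to that point.

Apply it to the chain that moves from $\ell$ to $z\in K$ with probability $\sum_a\omega_\ell(a,z)$, and to an exit point $(\ell,a)$ with probability $\omega_\ell(a,\dagger)$. After expanding the sums over $a$, it shows that $f(k):=\E[Y^\psi_k]$ is the expectation of $\psi$ at the exit point. Hence $f$ solves
\begin{equation}\label{eq:sys}
\sum_{(a,z)}\omega_k(a,z)\big(F_k(a,z)-f(k)\big)=0\quad\forall k\in K,
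\qquad F_k(a,z):=\begin{cases}f(z)&\text{if }z\in K,\\ \psi(k,a)&\text{if }z=\dagger.\end{cases}
\end{equation}
That is, $f=\Pi\psi(\cdot,x)$. In particular $f=v^r$ when $\psi=g^r$. Moreover, \eqref{eq:sys} holds for arbitrary positive weights on the same arrows. Indeed, rescaling all the weights at one state changes neither $\mu$ nor the equations.

\paragraph{Step 1:} \emph{A formula for covariances.}\\
Attach a real number $\phi_\ell(a,z)$ to each arrow, and let $\Phi(T):=\sum_\ell\phi_\ell(a_\ell,z_\ell)$. Replace $\omega$ by $\omega e^{t\phi}$. The derivative of $\E[Y^\psi_k]$ at $t=0$ is $\dot f(k)=\Cov(Y^\psi_k,\Phi)$. The weights at each state add up to $1$ when $t=0$, so differentiating \eqref{eq:sys} gives $b+(1-\la)Q\dot f-\dot f=0$, where
\[
b(k):=\sum_{(a,z)}\omega_k(a,z)\,\phi_k(a,z)\big(F_k(a,z)-f(k)\big).
\]
Therefore
\begin{equation}\label{eq:cov}
\Cov(Y^\psi_k,\Phi)=\la^{-1}(\Pi b)(k).
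\end{equation}

\paragraph{Step 2:} \emph{Two special cases.}\\
Let $\nu(T)$ be the number of arrows of $T$ that point to $\dagger$. For $\Phi=\nu$ and $\psi=g^p$ one has $b=\la(g^p(\cdot,x)-v^p)$, so \eqref{eq:cov} reads
\begin{equation}\label{eq:nu}
\Cov(Y_k^{g^p},\nu)=(v^p-\Pi v^p)(k).
\end{equation}
Next, let $W^r(T):=-\sum_\ell\ln x^r(\ell,a^r_\ell)$. Take $\Phi=W^r$ and $\psi=g^r$. Then $b(k)$ is the sum, over the actions $a^r$ in the support of $x^r(k)$, of $-x^r(k,a^r)\ln x^r(k,a^r)$ times the difference between the one-shot payoff of $a^r$ against $x^{-r}(k)$ and $v^r(k)$. These differences vanish because $x(k)\in X_\la(v,k)$. Thus
\begin{equation}\label{eq:indiff}
\Cov(Y_k^{g^r},W^r)=0\qquad\forall r\in P.
\end{equation}

\paragraph{Step 3:} \emph{The entropy of the tree.}\\
Let $H(T):=-\ln\mu(T)$ and $G(T):=-\sum_{\ell:\,z_\ell\ne\dagger}\ln q(z_\ell|\ell,a_\ell)$. By the definition of $\mu$,
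\[
H=\text{constant}+\nu\ln\frac{1-\la}{\la}+G+\sum_rW^r .
\]
Fix $k$, and put $Y:=Y^{g^p}_k$ and $y:=(v^p-\Pi v^p)(k)$. Taking covariances with $Y$ and using \eqref{eq:nu} gives
\begin{equation}\label{eq:key}
y\ln\frac{1-\la}{\la}=\Cov(Y,H)-\Cov(Y,G)-\sum_r\Cov(Y,W^r).
\end{equation}
For any random variable $W\ge0$ and any $\psi$,
\[
|\Cov(Y^\psi_k,W)|=\big|\E\big[(Y^\psi_k-\E Y^\psi_k)W\big]\big|\le\osc(\psi)\,\E[W].
\]
There are at most $(|K||A|)^{|K|}$ trees, since $z_\ell\neq\ell$, and $\E[H]$ is the entropy of $\mu$. Also $0\le G\le|K|\ln(1/q_{\min})$. Hence
\begin{equation}\label{eq:HG}
|\Cov(Y,H)|+|\Cov(Y,G)|\le|K|\ln\frac{|K||A|}{q_{\min}}.
\end{equation}
By \eqref{eq:indiff}, $\Cov(Y,W^r)=\Cov(Y_k^{g^p-cg^r},W^r)$ for every $c\in\R$. Thus
\begin{equation}\label{eq:W}
|\Cov(Y,W^r)|\le d(p,r)\,\E[W^r].
\end{equation}

\paragraph{Step 4:} \emph{The contribution of one state.}\\
Fix $\ell\in K$ and condition on the arrows from all the other states. Let $B$ be the set of states whose path leads to $\dagger$ without visiting $\ell$. An arrow $(a,z)$ from $\ell$ completes a tree if and only if $z\in B\cup\{\dagger\}$. So the conditional law of $a_\ell$ is proportional to
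\[
x(\ell,a)\big(\la+(1-\la)q(B|\ell,a)\big),
\]
where the second factor lies in $[\la,1]$.

If $r$ does not control $\ell$, this factor does not depend on $a^r$. Then $a^r_\ell$ has law $x^r(\ell)$, and $\E[-\ln x^r(\ell,a^r_\ell)]\le\ln|A^r|$.

Let $C$ be the set of players who control $\ell$, and let $\mu_C$ be the law of $(a^r_\ell)_{r\in C}$. The bounds on the second factor give $\prod_{r\in C}x^r(\ell,a^r)\ge\la\,\mu_C((a^r)_{r\in C})$. The entropy of $\mu_C$ is at most $\sum_{r\in C}\ln|A^r|$, so
\[
\sum_{r\in C}\E[-\ln x^r(\ell,a^r_\ell)]\le\ln(1/\la)+\sum_{r\in C}\ln|A^r| .
\]
The players in $C$ thus share a single term $\ln(1/\la)$, which is why $\Delta^p$ involves a maximum over players and not a sum. Summing over $\ell$ and using $d(p,r)\le1$, we get
\begin{equation}\label{eq:sumW}
\sum_r d(p,r)\,\E[W^r]\le\Delta^p\ln(1/\la)+|K|\ln|A|.
\end{equation}

\paragraph{Step 5:} \emph{Conclusion.}\\
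Since $\Pi v^p-v^p=(1-\la)(Q\Pi v^p-v^p)$, one has $|y|\le1-\la$, and so $|y\ln(1-\la)|\le1/e\le|K|\ln2$. Combining this with \eqref{eq:key}--\eqref{eq:sumW} yields $|y|\ln(1/\la)\le\Delta^p\ln(1/\la)+\kappa$.
\end{proof}

\begin{rem}
Some dependence on $q_{\min}$ is necessary. In an uncontrolled chain that moves with probability $\la$ from a state with payoff $1$ to an absorbing state with payoff $0$, the payoff is far from constant. We do not claim that the remainder $\kappa/\ln(1/\la)$ is optimal.
\end{rem}

\section{Strong constant payoff inequality}\label{sec:strong}

\subsection{Characterisation of the constant payoff property}

Let $\si$ be $\la$-admissible with payoff $v$. For a reached history $h_m$, define
\[
U_\si(h_m):=\E_\si\Big[\sum_{i\ge0}\la(1-\la)^iv(k_{m+i})\,\Big|\,h_m\Big],
\]
and let $D^p(\si)$ be the supremum of $|U^p_\si(h_m)-v^p(k_m)|$ over reached histories. For a stationary profile, $D^p(x)=\|\Pi v^p-v^p\|$. By definition,
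\begin{equation}\label{eq:U}
\E_\si[U_\si(h_{m+1})\,|\,h_m]-U_\si(h_m)=\frac{\la}{1-\la}\big(U_\si(h_m)-v(k_m)\big).
\end{equation}

\begin{prop}\label{prop:char}
One has $\Def^p_\la(\si)\le2D^p(\si)$, and $D^p(\si)\le(t+1)\Def^p_\la(\si)+e^{-t}$ for all $t>0$.
\end{prop}

\begin{proof}
Summing \eqref{eq:U} over $M$ stages gives
\[
\big|v^p(k_m)-\E_\si[v^p(k_{m+M})\,|\,h_m]\big|\le\Big(2+\frac{M\la}{1-\la}\Big)D^p(\si)\le2(1-\la)^{-M}D^p(\si).
\]
With \eqref{eq:cum}, this proves the first claim. For the second, $v^p(k_m)-U^p_\si(h_m)$ is $\la$ times the sum over $M\ge0$ of the $p$-th coordinate of \eqref{eq:cum}. Bound the terms with $M<\lceil t/\la\rceil$ by $\Def^p_\la(\si)$, and the others by $(1-\la)^M$.
\end{proof}

\subsection{Auxiliary MDP and proof of Theorem \ref{thm:main}}

As in \cite[Section 4.2]{COZ}, we let a decision-maker choose among the one-shot equilibria. The sets $X_\la(v,k)$ are compact, and they are nonempty because every initial state is a reached history. By the contraction principle, there is $u\in\R^K$ with
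\[
u(k)=\la v^p(k)+(1-\la)\max_{\xi\in X_\la(v,k)}\sum\nolimits_\ell q(\ell|k,\xi)u(\ell)\qquad\forall k\in K.
\]
Choose a maximiser $x(k)$ at each state. The stationary profile $x$ is $\la$-admissible with payoff $v$, and $u=\Pi v^p$ for its matrix $\Pi$.

At every history reached by $\si$, one has $u(k_m)\ge\la v^p(k_m)+(1-\la)\E_\si[u(k_{m+1})\,|\,h_m]$. Iterating gives $U^p_\si(h_m)\le u(k_m)$. By Theorem \ref{thm:weak} applied to $x$,
\[
U^p_\si(h_m)-v^p(k_m)\le\Delta^p+\kappa/\ln(1/\la).
\]
Replacing the maximum by a minimum gives the same bound for $v^p(k_m)-U^p_\si(h_m)$. Hence $D^p(\si)\le\Delta^p+\kappa/\ln(1/\la)$, and Proposition \ref{prop:char} concludes the proof. \hfill$\square$

\section{Enforceability}\label{sec:enf}

The idea is that a constant payoff can be checked along the realised play. If the check fails, a deviator is identified and punished. The use of a varying discount rate together with the cumulated payoff goes back to Mertens and Neyman \cite{MN}. Here the discount rates are deterministic.

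\subsection{Punishing and identifying a deviator}

We use the following theorem of Neyman \cite{Ney}. In a finite stochastic game, the discounted minmax $\min_{\si^{-p}}\max_{\si^p}\gamma^p_\la(k,\si)$ has a limit $\underline v^p(k)$ as $\la\to0$. For every $\ep>0$, there are $M_0$ and strategies $\si^{-p}$ such that $\bar\gamma^p_M(k,\pi^p,\si^{-p})\le\underline v^p(k)+\ep$ for all $\pi^p$ and all $M\ge M_0$.

The next lemma and its proof are adapted from Alon, Gunby, He, Shmaya and Solan \cite{AGHSS}. We give the argument because we need chance moves and a decision in finite time.

\begin{lem}\label{lem:blame}
Fix an initial state, a profile $\rho$, and a set $F$ of histories, none of which extends another. There is a map $b:F\to P$ such that, for all $p$ and all $\pi^p$,
\[
\PP_{\pi^p,\rho^{-p}}\big(\{h\in F:\ b(h)\ne p\}\big)\le N^2\sqrt{\PP_\rho(F)} .
\]
\end{lem}

\begin{proof}
Given one deviation $\pi^p$ for each player, let $\mu_p$ be the restriction of $\PP_{\pi^p,\rho^{-p}}$ to $F$. By Kuhn's theorem, these tuples $\mu=(\mu_p)_p$ form a convex set. For a family $\beta=(\beta_h)_{h\in F}$ of probabilities on $P$, let
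\[
\Psi(\beta,\mu):=\sum\nolimits_p\sum\nolimits_{h\in F}\mu_p(h)\big(1-\beta_h(p)\big).
\]
The probability of a history is a product of one factor for each player and one for chance. So $\mu_p(h)\mu_r(h)=\PP_\rho(h)\,\PP_{\pi^p,\pi^r,\rho^{-\{p,r\}}}(h)$ for $p\neq r$. Let $\beta_h$ select a player with the largest $\mu_p(h)$. By the Cauchy--Schwarz inequality,
\[
\Psi(\beta,\mu)\le\sum_{p<r}\sum_{h\in F}\sqrt{\mu_p(h)\mu_r(h)}\le\frac{N^2}{2}\sqrt{\PP_\rho(F)}.
\]
The map $\Psi$ is affine in each argument, and continuous in $\beta$ on a set that is compact for the product topology. By the minimax theorem \cite{Fan}, a single $\beta$ satisfies $\Psi(\beta,\mu)\le\frac{N^2}{2}\sqrt{\PP_\rho(F)}$ for all $\mu$. Let $b(h)$ maximise $\beta_h$. Then $b(h)\ne p$ implies $1-\beta_h(p)\ge1/2$, and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:enf}}

It is enough to consider $\ep\le1/8$. Fix such an $\ep$ and an initial state $k$. Write $\la=\la_j$ and $L=\lceil1/(\ep\la)\rceil$. The notation $o(1)$ refers to $j\to\infty$, and is uniform over stages, horizons and deviations.

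\paragraph{Step 0:} \emph{Necessity in $(i)$.}\\
By $(a)$ and $(b)$, $\|\bar\gamma_M(k,\si_j)-w(k)\|\le2\ep$ for $\ep/\la\le M\le L$. So the sum $\sum_{m\le M}\E^k_{\si_j}[g_m-w(k)]$ has norm at most $2\ep M+\ep/\la$ for all $M\le L$. By Abel summation, the same sum with the weights $\la(1-\la)^{m-1}$ has norm at most $3\ep$. The stages after $L$ have total weight at most $e^{-1/\ep}\le\ep$. Since $k$ is arbitrary and $\si_j$ is stationary, $\Def^p_{\la}(\si_j)\le4\ep+o(1)$. This proves necessity.

The remaining steps prove sufficiency in $(i)$ and point $(ii)$ together.

\paragraph{Step 1:} \emph{A curve of equilibria.}\\
In case $(i)$, let $x_j:=\si_j$. In case $(ii)$, let $x_j$ be any stationary $\la_j$-admissible profile with payoff $v_j$. By Proposition \ref{prop:char}, and by Theorem \ref{thm:main} in case $(ii)$, $D^p(\si_j)$ and $D^p(x_j)$ tend to $0$ for all $p$.

Consider the tuples $(t,x,v,u)$ such that $t\in(0,1)$, the profile $x$ is stationary and $t$-admissible with payoff $v$, and $u=tv+(1-t)Qu$. They form a semi-algebraic set, whose closure contains a point $(0,x_0,w,w)$. By the curve selection lemma \cite[Section 2.5]{BCR}, this set contains a semi-algebraic curve $(t,\tilde x_t,\tilde v_t,\tilde u_t)$, $0<t<t_0$, along which $\tilde v_t$ and $\tilde u_t$ tend to $w$. After decreasing $t_0$, their coordinates are monotone. By their Puiseux expansions, there are $C_0\ge1$ and $s\in(0,1]$ such that both vectors are within $C_0t^s$ of $w$. Since $\tilde x_t$ is an equilibrium, $w^p\ge\underline v^p$ for all $p$.

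\paragraph{Step 2:} \emph{The reference profile.}\\
Let $t_m:=\la\min(1,L/m)$, with $j$ so large that $\la<\min(t_0,1/2)$. Define a profile $\rho$, vectors $V_m$, random variables $U_m$ and numbers $\eta_m$ as follows:
\[
\begin{array}{c|cccc}
&\rho(h_m)&V_m&U_m&\eta_m\\ \hline
m\le L&\si_j(h_m)&v_j&U_{\si_j}(h_m)&\la+\|v_j-w\|+\max_pD^p(\si_j)\\
m>L&\tilde x_{t_m}(k_m)&\tilde v_{t_m}&\tilde u_{t_m}(k_m)&C_0t_m^s
\end{array}
\]
At histories reached by $\rho$, both $V_m(k_m)$ and $U_m$ are within $\eta_m$ of $w(k_m)$. Also $t_m\le\eta_m$ and $\sup_m\eta_m=o(1)$. Since $\la L$ is bounded,
\[
\sum\nolimits_m t_m\eta_m\le\la L\,(\eta_1+C_0\la^s/s)=o(1).
\]
To account for the changes of discount rate, set $\zeta_m:=0$ for $m<L$, $\zeta_L:=\eta_L+\eta_{L+1}$, and $\zeta_m:=\|\tilde v_{t_{m+1}}-\tilde v_{t_m}\|+\|\tilde u_{t_{m+1}}-\tilde u_{t_m}\|$ for $m>L$. By monotonicity, $\sum_m\zeta_m=o(1)$. So the numbers $\alpha_m:=4t_m\eta_m+\zeta_m$ satisfy $\sum_m\alpha_m=o(1)$.

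Define the statistic
\[
S_m:=\sum\nolimits_{i<m}t_i\big(g_i-w(k_i)\big)\in\R^N .
\]
Let $h_m$ be reached by $\rho$, and let player $p$ use any mixed action against $\rho^{-p}(h_m)$. Since $\rho(h_m)\in X_{t_m}(V_m,k_m)$,
\[
\E\Big[V^p_m(k_{m+1})-V^p_m(k_m)+\frac{t_m}{1-t_m}\big(g^p_m-V^p_m(k_m)\big)\,\Big|\,h_m\Big]\le0,
\]
with equality if $p$ follows $\rho$. Replacing the last term by $S^p_{m+1}-S^p_m$ costs at most $3t_m\eta_m$. Replacing $V^p_m(k_{m+1})$ by $V^p_{m+1}(k_{m+1})$ costs at most $\zeta_m$. Therefore
\begin{equation}\label{eq:drift}
\E\big[S^p_{m+1}+V^p_{m+1}(k_{m+1})\,|\,h_m\big]-S^p_m-V^p_m(k_m)\le\alpha_m,
\end{equation}
and the left-hand side is at least $-\alpha_m$ if $p$ follows $\rho$. In the same way, \eqref{eq:U} gives
\begin{equation}\label{eq:driftU}
\big\|\E_\rho[U_{m+1}\,|\,h_m]-U_m\big\|\le\alpha_m .
\end{equation}

\paragraph{Step 3:} \emph{The payoff is constant along the play.}\\
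We claim that $\E_\rho[\sup_m\|S_m\|^2]=o(1)$. Fix $p$ and let $Z_m:=V^p_m(k_m)-U^p_m$, so that $|Z_m|\le2\eta_m$. By \eqref{eq:drift} and \eqref{eq:driftU}, the conditional expected increment of $S^p_m+Z_m$ under $\rho$ is at most $2\alpha_m$ in absolute value. Hence that of $Z_m$ is at most $t_m+2\alpha_m$. Summing the identity
\[
(Z_{m+1}-Z_m)^2=Z_{m+1}^2-Z_m^2-2Z_m(Z_{m+1}-Z_m)
\]
and taking expectations, we get
\[
\sum_m\E_\rho\big[(Z_{m+1}-Z_m)^2\big]\le4\sup_m\eta_m^2+4\sum_m\eta_m(t_m+2\alpha_m)=o(1).
\]
Moreover $\sum_m(S^p_{m+1}-S^p_m)^2\le\sum_mt_m^2=o(1)$. So the martingale part of $S^p_m+Z_m$ is $o(1)$ in $L^2$, and by Doob's inequality so is its supremum. The predictable part is bounded by $2\sum_m\alpha_m$, and $\sup_m|Z_m|=o(1)$. This proves the claim.

\paragraph{Step 4:} \emph{The profile $\hat\si$.}\\
Let $\tau$ be the first stage $m$ such that $\|S_m\|>\ep^3$ or $h_m$ is not reached by $\rho$. Let $F$ be the set of the corresponding histories $h_\tau$. By Step 3, $\PP^k_\rho(F)=o(1)$. Let $b$ be given by Lemma \ref{lem:blame}.

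The profile $\hat\si$ follows $\rho$ before stage $\tau$. From stage $\tau$ on, the opponents of player $r=b(h_\tau)$ use Neyman's strategies against her, with precision $\ep^2$ and initial state $k_\tau$, and $r$ plays arbitrarily. As $\underline v^r\le w^r$, this holds her expected average payoff to at most $w^r(k_\tau)+\ep^2$ over every horizon of at least $M_0$ stages, where $M_0$ does not depend on $j$. Property $(a)$ holds for large $j$, because $\PP^k_\rho(F)=o(1)$.

\paragraph{Step 5:} \emph{Property $(b)$.}\\
For large $j$, one has $\|S_m\|\le\ep^3+\la\le2\ep^3$ for all $m\le\tau$. Let $M\ge\ep/\la$. Then $1/t_M=\max(1/\la,M/(\la L))\le M/\ep$. The sequence $(1/t_m)$ is nondecreasing, so Abel summation gives, on every play,
\begin{equation}\label{eq:abel}
\Big\|\sum_{m\le M,\ m<\tau}\big(g_m-w(k_m)\big)\Big\|
=\Big\|\sum_{m\le M,\ m<\tau}\frac{S_{m+1}-S_m}{t_m}\Big\|\le\frac{4\ep^3}{t_M}\le4\ep^2M .
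\end{equation}
Let $p$ use any strategy $\pi^p$ against $\hat\si^{-p}$. All histories before $\tau$ are reached by $\rho$, so \eqref{eq:drift} can be summed up to $m\wedge\tau$. This gives
\[
\E[w^p(k_{m\wedge\tau})]\le w^p(k)+2\ep^3+o(1)\qquad\forall m\ge1.
\]
The play up to $\tau$ has the same law as under $(\pi^p,\rho^{-p})$. So, by Lemma \ref{lem:blame}, the probability that a player other than $p$ is blamed is $o(1)$. Using \eqref{eq:abel} before $\tau$ and the punishment from $\tau$ on,
\[
\bar\gamma^p_M(k,\pi^p,\hat\si^{-p})\le\frac1M\sum_{m=1}^M\E[w^p(k_{m\wedge\tau})]+5\ep^2+\frac{M_0}{M}+o(1)\le w^p(k)+5\ep^2+2\ep^3+o(1).
\]
If nobody deviates, the lower bound stated after \eqref{eq:drift}, together with \eqref{eq:abel} and $\PP^k_\rho(F)=o(1)$, gives
\[
\bar\gamma^p_M(k,\hat\si)\ge w^p(k)-4\ep^2-2\ep^3-o(1).
\]
Since $5\ep^2+2\ep^3<\ep$, property $(b)$ holds for large $j$. \hfill$\square$

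\section{Examples and a remark}\label{sec:ex}

\subsection{An example: proof of Theorem \ref{thm:low}}

Let $\beta:=\delta/(4n)$, so that $n\beta\le n^2\beta\le1/4$. The states are the integers $-n,\dots,n$ and a state $*$. Define
\[
v(\ell):=\big(\tfrac12,\tfrac12+\ell\beta\big),\qquad v(*):=(0,1),\qquad
c_\ell:=\frac{2\beta}{1-2\ell\beta}\in\Big[\frac{4\beta}3,4\beta\Big].
\]
The states $-n$, $n$ and $*$ are absorbing, with payoff $v$. In a state $\ell$ with $|\ell|<n$, the payoff is
\[
g(\ell):=v(\ell)+n^2\big(c_\ell/2,\,-\beta\big)\in[0,1]^2,
\]
whatever the actions $a^1,a^2\in\{0,1\}$. The state moves to $\ell+1$ with probability $a^1/3$, to $\ell-1$ with probability $a^2/3$, and to $*$ with probability $a^2c_\ell/3$. Otherwise it stays at $\ell$.

For $|\ell|<n$,
\[
|g^1(\ell)+g^2(\ell)-1|=|\ell|\beta\Big(1+\frac{2n^2\beta}{1-2\ell\beta}\Big)\le2n\beta=\frac\delta2,
\]
and the same bound holds in the absorbing states. So $\osc(g^1+g^2)\le\delta$ and $\Delta^1\le2n\delta$.

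By the choice of $c_\ell$, the expected increment of $v$ at a non-absorbing state $\ell$ is $\frac13(-a^2c_\ell/2,\ a^1\beta)$. Thus the one-shot payoff of each player does not depend on her own action. Let $\theta:=n^2\la/(1-\la)$. For small $\la$, let $x_\la$ be the profile in which both players choose $1$ with probability $3\theta$. The expected increment of $v$ is then $\frac{\la}{1-\la}(v(\ell)-g(\ell))$. So $x_\la$ is $\la$-admissible with payoff $v$, and hence an equilibrium.

Start from $0$ and let $M:=\lfloor(1-\la)/(4\la)\rfloor$. Then $M\theta\le n^2/4$ and $M\theta\to n^2/4$. The position, frozen when the state moves to $*$, is a martingale whose increments have variance at most $2\theta$. So it reaches $\pm n$ within $M$ transitions with probability at most $2\theta M/n^2\le1/2$. The state $*$ is reached within $M$ transitions with probability at most $4\beta\theta M\le1/4$. Hence, at each of the first $M$ stages, the state is non-absorbing with probability at least $1/4$, and
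\[
\PP(k_{M+1}=*)\ge\frac14\cdot M\theta\cdot\frac{4\beta}{3}\ \longrightarrow\ \frac{n\delta}{48}.
\]
Finally $(1-\la)^M\ge3/4$, so \eqref{eq:cum} gives $\Def^1_\la(x_\la)\ge\frac34\cdot\frac12\,\PP(k_{M+1}=*)$. The lower limit is therefore at least $n\delta/128$. \hfill$\square$

\subsection{Admissibility cannot be dropped}

Consider a three-player version of the Big Match, modelled on the static team games of von Stengel and Koller \cite{vSK}. Players 1 and 2 choose $T$ or $B$, and player 3 chooses $L$ or $R$. The payoff $g^1=g^2=1-g^3$ equals $1$ at $(T,T,L)$ and $(B,B,R)$, and $0$ otherwise. As soon as player 1 plays $T$, the game is absorbed and the current payoff is repeated forever. Here $\Delta^p=0$ for all $p$.

Let player 1 play $T$ with probability $\la/(1+\la)$, and let the other two play uniformly. Everyone is indifferent, so this is a stationary equilibrium. The team receives $1/4$ in expectation at every stage. If players 1 and 2 were merged into one player, the value would be $1/2$. So games between two teams do not reduce to the two-player theorem by merging teammates.

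Now let the players choose $(B,B,L)$ during the first $M$ stages, and use the equilibrium above afterwards. In the first phase, a deviation by player 1 gives the team $0$ forever, a deviation by player 2 changes nothing, and a deviation by player 3 gives the team a stage payoff of $1$. So this profile is a subgame-perfect equilibrium, whose continuation payoffs depend on the stage. If $(1-\la)^M\to1/2$, the total payoff of the team tends to $1/8$, but it earns nothing during the first half of the game. Thus the conclusion of Theorem \ref{thm:main} does not extend to all equilibria.

\subsection{Unequal discount rates}

Because Theorem \ref{thm:main} holds for every game and every $\la$, it also covers opposed players who are not equally patient. Let $N=2$ and $g^1+g^2=1$, and suppose that player $p$ has discount rate $\la_p\in(0,1)$. Let $x$ be a stationary equilibrium with payoff $v$, and put $c:=\la_1/\la_2$. Multiplying the one-shot payoff of player 2 by $c$ gives
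\[
\la_1\tilde g^2(k,a)+(1-\la_1)\sum\nolimits_\ell q(\ell|k,a)\,cv^2(\ell),\qquad
\tilde g^2(k,a):=g^2(k,a)+(c-1)\sum\nolimits_\ell q(\ell|k,a)v^2(\ell).
\]
So $x$ is an equilibrium of the game with payoffs $(g^1,\tilde g^2)$ and common discount rate $\la_1$. One has $\osc(g^1+\tilde g^2)\le|c-1|$, and an increasing affine map that brings $\tilde g^2$ into $[0,1]$ changes neither the equilibria nor $d(1,2)$. Therefore
\[
\Def^1_{\la_1}(x)\le2|K|\,\Big|\frac{\la_1}{\la_2}-1\Big|+\frac{2\kappa}{\ln(1/\la_1)}.
\]
In particular, stationary equilibria have the constant payoff property when both rates vanish and their ratio tends to $1$.

\end{document}
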